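\documentclass[10pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{times}
\newcommand{\vvec}{\mathrm{vec}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bdiag}{\mbox{block-diag}}

\title{A short proof of the bias formula for the general multivariate elliptical model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Melo, Ferrari and Patriota expressed the second-order bias of the maximum likelihood estimator in the general multivariate elliptical model as the coefficient vector of a weighted least-squares regression. We give a short and complete proof of their theorem, with the same matrices and the same hypotheses. The location vector and the scale matrix may share parameters. The proof expands the density of one observation to second order and integrates the result against the score. It needs neither the derivatives of the information matrix nor the third moments of the score. It also gives a version of the formula that can be evaluated without Kronecker products.
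\end{abstract}

\section{Introduction}\label{introduction}

In a regular parametric model, the maximum likelihood estimator (MLE) has a bias of order $n^{-1}$, which can matter in small samples. Cox and Snell (1968) wrote the leading term, known as the second-order bias, in terms of cumulants of log-likelihood derivatives. Once this term is available, one can subtract it from the estimate or, following Firth (1993), use it to adjust the score.

The cumulants have usually been worked out one class of models at a time. Cordeiro and McCullagh (1991) treated generalized linear models, Cordeiro et al.\ (2000) symmetric nonlinear regressions, and Vasconcellos and Cordeiro (2000) multivariate Student $t$ regressions. Patriota and Lemonte (2009) dealt with normal models whose mean and covariance matrix depend on a common parameter vector. Melo, Ferrari and Patriota (2018, Theorem 3.1) extended that result to the elliptical model of Lemonte and Patriota (2011), which covers nonlinear mixed-effects and errors-in-variables models.

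The proof of Melo et al.\ differentiates the information matrix and combines three permutations of the resulting array. It then evaluates the third moments of the score, using a lemma on elliptical moments up to order six adapted from Mitchell (1989). A long calculation, which is not displayed, assembles these pieces into matrix form. One could instead start from the $\alpha$-connections in Mitchell (1989), but these are themselves derived from the information matrix and the third moments of the score. We know of no earlier proof that avoids this work.

Our aim is to give one. The bias depends on the cumulants only through the integral of the score against the second derivative of the density. This fact is known: the integral is the mixture connection of Amari (1985), and an equivalent matrix formula is in Kosmidis and Firth (2010); see Yano (2026) for a recent geometric treatment. What we add is a direct evaluation of the integral. Along a straight line in the space of locations and scale matrices, the second derivative of an elliptical density has seven terms, each a radial function times a homogeneous polynomial. Each term therefore contributes a scalar times a normal moment, by the usual polar decomposition (Fang et al.\ 1990). One integration by parts identifies the scalars, and the identity of Stein (1981) gives the moments. Working along a line also removes the need to permute indices.

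Section \ref{bias} puts the Cox--Snell formula in the form we need. Section \ref{model} describes the model and states the theorem and a corollary. Section \ref{special} examines two special models, and Section \ref{conclusion} contains final comments. The Appendix gives the proofs in full.

\section{Bias correction and bias reduction}\label{bias}

Consider independent observations $Y_1,\ldots,Y_n$ with densities $f_i(y;\theta)$, $\theta\in\mathbb{R}^p$, and put $\ell_i=\log f_i$ and $\ell=\sum_i\ell_i$. Write $\partial_r=\partial/\partial\theta_r$, and $\partial_e=\sum_r e_r\partial_r$ for a fixed $e\in\mathbb{R}^p$. The cumulants are
\[
\kappa_{rst}=E(\partial_r\partial_s\partial_t\ell),\qquad
\kappa_{rs,t}=E(\partial_r\partial_s\ell\;\partial_t\ell),\qquad
\kappa_{r,s,t}=E(\partial_r\ell\;\partial_s\ell\;\partial_t\ell).
\]
Let $K=E(\nabla\ell\,\nabla\ell^\top)$ be the information matrix and let $\kappa^{r,s}$ be the entries of $K^{-1}$. We assume the usual regularity conditions (Cox and Hinkley 1974, Ch.\ 9). In particular, these expectations exist and the Bartlett identities hold:
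\begin{equation}\label{bartlett}
\int\partial_e f_i\dd y=\int\partial_e^2 f_i\dd y=0,\qquad
\kappa_{rst}+\kappa_{rs,t}+\kappa_{rt,s}+\kappa_{st,r}+\kappa_{r,s,t}=0.
\end{equation}
According to Cox and Snell (1968), the second-order bias $B_{\widehat\theta}(\theta)$ of the MLE $\widehat\theta$ satisfies
\begin{equation}\label{coxsnell}
\{K B_{\widehat\theta}(\theta)\}_r=\sum_{s,t}\kappa^{s,t}\Bigl(\tfrac12\kappa_{rst}+\kappa_{rs,t}\Bigr),\qquad r=1,\ldots,p.
\end{equation}
This vector determines both the corrected estimator $\widehat\theta-B_{\widehat\theta}(\widehat\theta)$ and Firth's adjusted score $\nabla\ell-KB_{\widehat\theta}(\theta)$.

By (\ref{bartlett}) and the symmetry of $K^{-1}$, the right side of (\ref{coxsnell}) equals $-\frac12\sum_{s,t}\kappa^{s,t}(\kappa_{st,r}+\kappa_{r,s,t})$. The scores of different observations are independent with mean zero, so
\[
\kappa_{st,r}+\kappa_{r,s,t}
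=\sum_i E\{\partial_r\ell_i\,(\partial_s\partial_t\ell_i+\partial_s\ell_i\,\partial_t\ell_i)\}
=\sum_i\int\partial_r\ell_i\;\partial_s\partial_t f_i\dd y.
\]
Let $\mathcal{E}$ be a set of $p$ vectors with $K^{-1}=\sum_{e\in\mathcal{E}}ee^\top$, such as the columns of a Cholesky factor. These vectors are held fixed in all differentiations. Then
\begin{equation}\label{mixture}
K B_{\widehat\theta}(\theta)=-\frac12\sum_{e\in\mathcal{E}}\sum_{i=1}^n\int\nabla\ell_i\;\partial_e^2 f_i\dd y.
\end{equation}

\section{Model and main results}\label{model}

We keep the notation of Melo et al.\ (2018), so that the statements can be compared directly. The observation $Y_i\in\mathbb{R}^{q_i}$ has the elliptical distribution $El_{q_i}(\mu_i,\Sigma_i)$, with density
\begin{equation}\label{density}
f_i(y;\theta)=|\Sigma_i|^{-1/2}g(u_i),\qquad u_i=z_i^\top\Sigma_i^{-1}z_i,\qquad z_i=y-\mu_i.
\end{equation}
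The location $\mu_i=\mu_i(\theta)$ and the positive definite matrix $\Sigma_i=\Sigma_i(\theta)$ are twice differentiable and may involve known covariates. The generator $g>0$ is known and may depend on $q_i$. It is twice continuously differentiable on $(0,\infty)$; this is implicit in the regularity conditions, since (\ref{coxsnell}) involves third derivatives of $\log g(u_i)$.

Put $W_g=g'/g$, $v_i=-2W_g(u_i)$ and $\psi_{i(l,k)}=E\{W_g(u_i)^l u_i^k\}$. The distribution enters the result through the constants
\[
d_i=\frac{4\psi_{i(2,1)}}{q_i},\quad
c_i=\frac{4\psi_{i(2,2)}}{q_i(q_i+2)},\quad
c_i^*=\frac{8\psi_{i(3,2)}}{q_i(q_i+2)},\quad
\widetilde\omega_i=\frac{\psi_{i(3,3)}}{q_i(q_i+2)(q_i+4)},
\]
which are assumed finite, and through $\eta_{1i}=c_i^*+d_i$ and $\eta_{2i}=c_i^*-d_i$. Define
\[
F_i=\frac{\partial}{\partial\theta^\top}\begin{pmatrix}\mu_i\\ \vvec(\Sigma_i)\end{pmatrix},\quad
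H_i=\begin{pmatrix}\Sigma_i&0\\0&2\Sigma_i\otimes\Sigma_i\end{pmatrix}^{-1},\quad
s_i=\begin{pmatrix}v_iz_i\\ \vvec(v_iz_iz_i^\top-\Sigma_i)\end{pmatrix},
\]
\[
M_i=\begin{pmatrix}d_i\Sigma_i&0\\0&2c_i\Sigma_i\otimes\Sigma_i+(c_i-1)\vvec(\Sigma_i)\vvec(\Sigma_i)^\top\end{pmatrix},\qquad
\widetilde H_i=H_iM_iH_i.
\]
Let $F=(F_1^\top,\ldots,F_n^\top)^\top$, which is assumed to have rank $p$, and let $\widetilde H=\bdiag\{\widetilde H_1,\ldots,\widetilde H_n\}$.

A \emph{direction} is a vector $X=(a^\top,\vvec(C)^\top)^\top$, where $a\in\mathbb{R}^{q_i}$ and $C$ is a symmetric $q_i\times q_i$ matrix. The columns $X_{i(1)},\ldots,X_{i(p)}$ of $F_i$ are directions. Omitting the index $i$ and writing $\tau=\tr(C\Sigma^{-1})$, set
\begin{align*}
B(X)={}&-\frac12\begin{pmatrix}\eta_1C&2\eta_1\Sigma\otimes a^\top\\ 2\eta_2\Sigma\otimes a&2(c-1)S_1\end{pmatrix}
-\frac14\begin{pmatrix}\eta_1\tau\Sigma&2\eta_1a\,\vvec(\Sigma)^\top\\ 2\eta_1\vvec(\Sigma)a^\top&2(c+8\widetilde\omega)S_2\end{pmatrix},\\
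S_1={}&\vvec(\Sigma)\vvec(C)^\top+\tfrac12\tau\,\vvec(\Sigma)\vvec(\Sigma)^\top,\\
S_2={}&\vvec(C)\vvec(\Sigma)^\top+S_1+4\Sigma\otimes C+\tau\,\Sigma\otimes\Sigma.
\end{align*}
The map $X\mapsto B_i(X)$ is linear, and $B_i(X_{i(r)})$ is the matrix $B_{i(r)}$ of Melo et al. Finally, let
\begin{equation}\label{Phi}
\Phi_{i(r)}=-\frac12\Bigl\{H_i^{-1}M_i^{-1}B_i(X_{i(r)})H_iF_i+\partial_rF_i\Bigr\},\qquad
\Phi_r=(\Phi_{1(r)}^\top,\ldots,\Phi_{n(r)}^\top)^\top.
\end{equation}

\vspace{0.2cm}
\noindent{\bf Theorem 3.1} (Melo, Ferrari and Patriota). In model (\ref{density}), $K=F^\top\widetilde HF$ and
\begin{equation}\label{main}
B_{\widehat\theta}(\theta)=(F^\top\widetilde HF)^{-1}F^\top\widetilde H\xi,\qquad
\xi=(\Phi_1,\ldots,\Phi_p)\,\vvec\{(F^\top\widetilde HF)^{-1}\}.
\end{equation}

\vspace{0.2cm}
The proof, given in the Appendix, uses $B(X)$ only through the vector $B(X)HX$. With
\[
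J=C\Sigma^{-1}+\tfrac12\tau I,\qquad G=JC,
\]
this vector turns out to equal
\begin{equation}\label{R}
R(X)=-\begin{pmatrix}\eta_1Ja\\[2pt]
\vvec\bigl\{\eta_2aa^\top+\frac12\eta_1(a^\top\Sigma^{-1}a)\Sigma+(c+8\widetilde\omega)G+\frac14(3c+8\widetilde\omega-2)\tr(G\Sigma^{-1})\Sigma\bigr\}\end{pmatrix}.
\end{equation}

\vspace{0.2cm}
\noindent{\bf Corollary 3.1.} With $\mathcal{E}$ as in (\ref{mixture}),
\begin{equation}\label{explicit}
B_{\widehat\theta}(\theta)=-\frac12K^{-1}\sum_{e\in\mathcal{E}}\sum_{i=1}^nF_i^\top H_i\bigl\{R_i(F_ie)+M_iH_i(\partial_eF_i)e\bigr\}.
\end{equation}

\vspace{0.2cm}
The matrix $H$ sends the pair $(a,C)$ to $(\Sigma^{-1}a,\frac12\Sigma^{-1}C\Sigma^{-1})$, and $MH$ sends it to $(da,\,cC+\frac12(c-1)\tau\Sigma)$. Thus (\ref{explicit}) can be evaluated without forming any $q_i^2\times q_i^2$ matrix.

\section{Special models}\label{special}

The following two cases illustrate (\ref{explicit}) and provide checks on the constants. They play no part in the proof.

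\subsection{Normal model}

Here $v=d=c=1$ and $c^*=8\widetilde\omega=-1$, so $R(X)=(0^\top,2\vvec(aa^\top)^\top)^\top$. This is the case studied by Patriota and Lemonte (2009). The Appendix identifies $R(X)$ with the second derivative at $\epsilon=0$ of the mean of $s$ when the data have parameters $(\mu+\epsilon a,\Sigma+\epsilon C)$. For normal data the two blocks of that mean are exactly $\epsilon a$ and $\vvec(\epsilon C+\epsilon^2aa^\top)$, which confirms the value of $R(X)$.

\subsection{Homoscedastic nonlinear model}

Let $q_i=1$, $\mu_i=\mu_i(\alpha)$ with $\alpha\in\mathbb{R}^{p_1}$, and $\Sigma_i=\sigma^2$, as in Cordeiro et al.\ (2000). The matrix $K$ is block diagonal, with entry $n(3c-1)/(4\sigma^4)$ for $\sigma^2$. Write $F_ie=(a,C)^\top$. Summing over $i$ and $e\in\mathcal{E}$ gives $\sum a^2=p_1\sigma^2/d$ and $\sum C^2=4\sigma^4/(3c-1)$. Hence (\ref{explicit}) yields
\[
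B_{\widehat\sigma^2}=\frac{\sigma^2}{2n(3c-1)}\left\{\frac{(\eta_1+2\eta_2)p_1}{d}+\frac{3(7c+40\widetilde\omega-2)}{3c-1}\right\}.
\]
For normal errors this is the familiar $-p_1\sigma^2/n$. For Student $t$ errors with $\nu$ degrees of freedom, $d=c=(\nu+1)/(\nu+3)$ and $c^*=8\widetilde\omega=-(\nu+1)^2/\{(\nu+3)(\nu+5)\}$, so
\[
B_{\widehat\sigma^2}=-\frac{(\nu+3)\{(\nu+2)p_1-6\}}{\nu(\nu+5)}\,\frac{\sigma^2}{n}.
\]
A Cauchy sample with known location has $\nu=1$ and $p_1=0$, and the bias is $4\sigma^2/n$. This agrees with the fact that $\log(\widehat\sigma^2/\sigma^2)$ is then symmetric about zero, with asymptotic variance $8/n$.

\section{Concluding remarks}\label{conclusion}

We have proved the theorem of Melo et al.\ (2018) from the Cox--Snell formula and the Bartlett identities by elementary calculus. The argument also explains the two terms of (\ref{Phi}), which are the two terms of the chain rule for $\partial_e^2f_i$. The term containing $B_i$ comes from the second derivative of the elliptical density with respect to $(\mu_i,\Sigma_i)$. The term $\partial_rF_i$ comes from the nonlinearity of the map $\theta\mapsto(\mu_i,\Sigma_i)$. Shared parameters require no separate treatment, because a direction moves the location and the scale matrix together.

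\section*{Appendix}

The two lemmas concern a single observation, so we drop the index $i$. Regard $v=-2g'/g$ as a function of $u$, and put
\[
\cD h=-2h',\qquad g_1=\cD g=vg,\qquad g_2=\cD g_1.
\]

A convention on integrals lets us avoid any moment condition on $g''$. The function $b(u)=u^{q/2}g(u)(1+v^2u+v^2u^2)$ satisfies $\int_0^\infty b(u)u^{-1}\dd u<\infty$, because $d$ and $c$ are finite. Hence $b$ tends to zero along some sequences $\delta_m\downarrow0$ and $\rho_m\uparrow\infty$. Every integral below is the limit of the integrals over $\{\delta_m\le u\le\rho_m\}$. For an integrable function, and so for each integrand in Section \ref{bias}, this limit is the ordinary integral.

Let $N$ be a standard normal vector in $\mathbb{R}^q$. For a function $h$ of $u=|z|^2$, define
\[
[h]_k=\frac{\int h\,|z|^{2k}\dd z}{E|N|^{2k}}
=\frac{\pi^{q/2}}{2^k\Gamma(q/2+k)}\int_0^\infty h(u)\,u^{q/2+k-1}\dd u.
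\]
Since $E|N|^{2k}=q(q+2)\cdots(q+2k-2)$, the definitions in Section \ref{model} read
\[
[g]_0=1,\qquad [v^2g]_1=d,\qquad [v^2g]_2=c,\qquad [v^3g]_2=-c^*,\qquad [v^3g]_3=-8\widetilde\omega.
\]

\vspace{0.2cm}
\noindent{\bf Lemma A.1.} (i) Let $\phi$ be a homogeneous polynomial. Then $\int h\phi\dd z=[h]_kE\phi(N)$ if $\phi$ has degree $2k$ and $[h]_k$ exists, and $\int h\phi\dd z=0$ if $\phi$ has odd degree.

\noindent(ii) We have
\[
[vg]_1=1,\quad [vg_1]_1=d,\quad [vg_1]_2=c,\quad [vg_2]_2=\tfrac12(d-c^*),\quad [vg_2]_3=\tfrac12(c-8\widetilde\omega).
\]

\vspace{0.2cm}
\noindent{\bf Proof:} For degree $2k$, polar coordinates show that $\int h\phi\dd z$ and $E\phi(N)$ equal the average of $\phi$ on the unit sphere times $\int h|z|^{2k}\dd z$ and $E|N|^{2k}$, respectively. For odd degree the average is zero. This proves (i).

Integration by parts gives $[\cD h]_{k+1}=[h]_k$ whenever $u^{q/2+k}h(u)\to0$ along $\delta_m$ and $\rho_m$. By the choice of these sequences, this holds for $(h,k)=(g,0)$, $(v^2g,1)$ and $(v^2g,2)$. The first case gives $[vg]_1=1$. The next two values in (ii) follow from $vg_1=v^2g$. Finally, $\cD(v^2g)=\cD(g_1^2/g)=2vg_2-v^3g$, so
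\[
2[vg_2]_{k+1}=[v^2g]_k+[v^3g]_{k+1},\qquad k=1,2.\eqno\square
\]

\vspace{0.2cm}
\noindent{\bf Lemma A.2.} Let $X=(a^\top,\vvec(C)^\top)^\top$ be a direction and let $f_\epsilon$ be the density of $El_q(\mu+\epsilon a,\Sigma+\epsilon C)$. Denote its first two derivatives at $\epsilon=0$ by $\dot f=\dot f[X]$ and $\ddot f=\ddot f[X]$. Let $w=v\,(z^\top,\vvec(zz^\top)^\top)^\top$, which differs from $s$ by a constant vector. Then $\dot f=f\,X^\top Hs$ and
\[
\int w\,\dot f\dd y=MHX,\qquad \int w\,\ddot f\dd y=R(X)=B(X)HX.
\]

\vspace{0.2cm}
\noindent{\bf Proof:} Let $L=\Sigma^{1/2}$ and $T=\bdiag\{L,L\otimes L\}$. The change of variable $y\mapsto L^{-1}(y-\mu)$ replaces $(a,C)$ by $(L^{-1}a,L^{-1}CL^{-1})$ and leaves $u$ unchanged. By their definitions, the vectors $X$, $s$, $w$ and $R(X)$ are multiplied by $T^{-1}$, and the matrices $H^{-1}$, $M$ and $B(X)$ are multiplied by $T^{-1}$ on both sides. We may therefore take $\mu=0$ and $\Sigma=I$. Then $\tau=\tr(C)$, $J=C+\frac12\tau I$ and $G=C^2+\frac12\tau C$.

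\emph{The derivatives.} Put $P_1=a^\top z$, $P_2=\frac12z^\top Cz$ and $P=P_1+P_2$. Up to terms of order $\epsilon^3$,
\begin{align*}
|I+\epsilon C|^{-1/2}&=1-\tfrac12\epsilon\tau+\tfrac14\epsilon^2\tr(G),\\
(z-\epsilon a)^\top(I+\epsilon C)^{-1}(z-\epsilon a)&=u-2\epsilon P+\epsilon^2|a+Cz|^2.
\end{align*}
Substitute these in (\ref{density}) and use $|a+Cz|^2+\tau P=|a|^2+2z^\top Ja+z^\top Gz$. For $z\ne0$ we obtain
\begin{align*}
\dot f&=g_1(P_1+P_2)-\tfrac12\tau g,\\
\ddot f&=g_2(P_1^2+2P_1P_2+P_2^2)-g_1(|a|^2+2z^\top Ja+z^\top Gz)+\tfrac12\tr(G)g.
\end{align*}
Since $HX=(a^\top,\frac12\vvec(C)^\top)^\top$, the first line says that $\dot f=f\,X^\top Hs$.

\emph{The normal moments.} For a polynomial $\phi$, write $\langle\phi\rangle=E\{\phi(N)NN^\top\}$. Two integrations by parts against the normal density give Stein's identity $\langle\phi\rangle=E\{\phi(N)\}I+E\{\nabla^2\phi(N)\}$. Thus $\langle z^\top Az\rangle=\tr(A)I+2A$ for symmetric $A$. In particular $\langle P_2\rangle=J$, whence $E(P_1P_2N)=Ja$ and $E(P_2^2)=\frac12\tr(CJ)=\frac12\tr(G)$. As $\nabla^2P_2^2=2Czz^\top C+2P_2C$, the same identity gives $\langle P_2^2\rangle=\frac12\tr(G)I+2G$.

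\emph{The integrals.} We apply Lemma A.1 term by term. Only odd terms contribute against $vz$, and only even terms against $vzz^\top$. For $\dot f$ this gives
\[
\int vz\,\dot f\dd z=da,\qquad \int vzz^\top\dot f\dd z=cJ-\tfrac12\tau I=cC+\tfrac12(c-1)\tau I,
\]
which are the two blocks of $MHX$. For $\ddot f$ it gives
\begin{align*}
\int vz\,\ddot f\dd z={}&(d-c^*)Ja-2dJa=-\eta_1Ja,\\
\int vzz^\top\ddot f\dd z={}&\tfrac12(d-c^*)(|a|^2I+2aa^\top)-d|a|^2I\\
&+\tfrac12(c-8\widetilde\omega)\{\tfrac12\tr(G)I+2G\}-c\{\tr(G)I+2G\}+\tfrac12\tr(G)I\\
={}&-\eta_2aa^\top-\tfrac12\eta_1|a|^2I-\tfrac12(c-1)\tr(G)I-\tfrac14(c+8\widetilde\omega)\{4G+\tr(G)I\},
\end{align*}
which are the two blocks of $R(X)$.

It remains to multiply $B(X)$ by $HX$. We have $(I\otimes a^\top)\vvec(C)=Ca$, $(I\otimes a)a=\vvec(aa^\top)$ and
\[
S_1\vvec(C)=\tr(G)\vvec(I),\qquad S_2\vvec(C)=\vvec\{4G+\tr(G)I\}.
\]
So each upper block of $B(X)$ contributes $-\frac12\eta_1Ja$. The lower left block contributes the first two terms in the last expression for $\int vzz^\top\ddot f\dd z$, and the lower right block contributes the other two. \hfill$\square$

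\vspace{0.3cm}
The inverses in (\ref{Phi}) and (\ref{main}) exist because $M$ is positive definite. Indeed, $E(vu)=q$ by Lemma A.1, so $d$ and $c$ are positive. At $\Sigma=I$, every eigenvalue of $M$ is $d$, $2c$ or $(q+2)c-q=\mathrm{Var}(vu)/q$. This variance is not zero, since otherwise $g$ would be proportional to $u^{-q/2}$ and could not generate a density.

\vspace{0.3cm}
\noindent{\bf Proof of Theorem 3.1:} Fix $e\in\mathbb{R}^p$. By the chain rule,
\[
\partial_ef_i=\dot f_i[F_ie],\qquad \partial_e^2f_i=\ddot f_i[F_ie]+\dot f_i[(\partial_eF_i)e].
\]
The first equation and Lemma A.2 give $\nabla\ell_i=F_i^\top H_is_i$. By (\ref{bartlett}), we may replace $s_i$ by $w_i$ when integrating against $\partial_ef_i$ or $\partial_e^2f_i$. Lemma A.2 then yields $Ke=\sum_i\int\nabla\ell_i\,\partial_ef_i\dd y=F^\top\widetilde HFe$ and
\begin{equation}\label{key}
\int\nabla\ell_i\;\partial_e^2f_i\dd y=F_i^\top H_i\bigl\{B_i(F_ie)H_iF_ie+M_iH_i(\partial_eF_i)e\bigr\}.
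\end{equation}
By (\ref{Phi}) and the linearity of $B_i$, the right side of (\ref{key}) equals
\[
-2F_i^\top\widetilde H_i\sum_re_r\Phi_{i(r)}e=-2F_i^\top\widetilde H_i(\Phi_{i(1)},\ldots,\Phi_{i(p)})\vvec(ee^\top).
\]
Sum over $i$ and over $e\in\mathcal{E}$. Since $\sum_{e\in\mathcal{E}}ee^\top=K^{-1}$, equation (\ref{mixture}) becomes $KB_{\widehat\theta}(\theta)=F^\top\widetilde H\xi$, which is (\ref{main}). \hfill$\square$

\vspace{0.3cm}
\noindent{\bf Proof of Corollary 3.1:} Insert (\ref{key}) in (\ref{mixture}) and use $B_i(X)H_iX=R_i(X)$ from Lemma A.2. \hfill$\square$

\end{document}
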